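# The Exact ZIP Load Limit of a Port-Hamiltonian Plug-and-Play Controller on Arbitrary RL Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known port-Hamiltonian voltage controller with integral action stabilizes every DC microgrid whose loads are passive relative to their voltage references. We ask whether this load condition is necessary. For averaged converter models, arbitrary RL lines, and continuous two-tier Z/ZIP loads, we prove that it is. Let $Y$ and $P$ be the admittance and constant power of the load, $V_b$ the voltage at which the tiers meet, and $V^*>V_b$ the reference. For any positive gains, all microgrids built from copies of the unit are globally asymptotically stable if and only if $P\le YV_bV^*$. For $YV_bV^*<P<Y(V^*)^2$, the equilibrium of every such microgrid is locally exponentially stable, yet some of them also have an attracting periodic oscillation. The microgrids we construct are strongly coupled complete graphs, and we do not bound their size.

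## I. Introduction

A plug-and-play controller has to stabilize a DC microgrid without knowing its size, topology, or lines. Passivity is the usual way to obtain such a guarantee. Strehle et al. [1] derive a port-Hamiltonian controller with integral action for *distributed generation units* (DGUs), and Nahata et al. [2] treat a related PI controller. Both results restrict the constant impedance, current, and power (ZIP) loads. In [1], the load turns into an impedance below $V_b=0.7V_0$, where $V_0$ is the nominal voltage. The restriction is $P<YVV^*$ for $V\ge V_b$.

This is much stronger than the condition $P<Y(V^*)^2$ suggested by linearization. At nominal voltage, it gives up 30% of the constant power. Since it comes from one particular Lyapunov function, it is natural to ask whether a better analysis could recover this capacity.

Other work relaxes load restrictions by changing the controller [3], [4], or by small-signal criteria [5], [6]. Neither approach decides the large-signal question for the controller of [1]. The closest results are converse passivity theorems. Colgate and Hogan [7] treat linear time-invariant systems. Khong and van der Schaft [8] treat a class of linear time-varying systems in nonlinear passive environments, and name network interconnections as future work. Stramigioli [9] allows nonlinear systems, but tailors the passive environment to them. These theorems do not apply here because (D1) our environment consists only of RL lines and copies of the same nonlinear unit.

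Oscillations that linearization cannot detect are known from counterexamples to the Aizerman and Kalman conjectures [10], [11]. There, the plant or the nonlinearity is chosen for the purpose. Here, (D2) the converter, gains, and load are all prescribed, and the violation of passivity may be arbitrarily small.

In this paper, we overcome (D1) and (D2) by first designing the voltage waveforms and then a network that sustains them. Our contributions are:

- (a) a necessary and sufficient load inequality for global stability under the controller of [1], for continuous two-tier loads and arbitrary RL networks;
- (b) attracting oscillations throughout the open interval between this limit and the small-signal limit;
- (c) an extension of the construction to a class of piecewise smooth load curves.

## II. Preliminaries and Basic Procedure

### A. Averaged Co-Content

Angle brackets denote the mean over a period, and $\partial$ or a prime on a waveform denotes $d/d\theta$. Let $\mathcal T$ be the space of real zero-mean trigonometric polynomials of degree at most $M$. For $\alpha<0<\beta$, let
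$$\mathcal B=\{u\in\mathcal T:\ \alpha<u(\theta)<\beta\ \text{ for all }\theta\}.$$
Let $g$ be Lipschitz, and $C^1$ except at finitely many nonzero points, called corners. Its primitive $G$ is the co-content. An element of $\mathcal T$ meets the corners only finitely often per period. By dominated convergence, $u\mapsto g'(u)$ is continuous from $\mathcal T$ to $L^1$, so $u\mapsto\langle G(u)\rangle$ is $C^2$.

A vector $H=x+\mathrm iy\in\mathbb C^M$ acts on $\mathcal T$ as a Fourier multiplier. For even $u=\sum u_n\cos n\theta$, this gives $Hu=\sum u_n\operatorname{Re}(H_ne^{\mathrm in\theta})$. Define
$$p_n(u)=u_n\langle g(u)\cos n\theta\rangle,\qquad Q_u(H)=\langle g'(u)(Hu)^2\rangle-\sum_np_n(u)|H_n|^2. \tag{1}$$
Thus $p_n$ is the power absorbed at harmonic $n$. By parity, $Q_u(H)=Q_u(x)+Q_u(\mathrm iy)$. The multiplier $\partial=(\mathrm in)_n$ lies in the kernel of $Q_u$, because
$$\langle g'(u)u'\,Hu\rangle=-\langle g(u)(Hu)'\rangle=\sum_nny_np_n(u). \tag{2}$$

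A *population* is a finitely supported positive measure $\mu$ on the even elements of $\mathcal B$. We obtain $p_n(\mu)$ and $Q_\mu$ by integrating (1). If all $p_n(\mu)$ vanish, then $H=\mathbf 1$ is a critical point of $\int\langle G(Hu)\rangle d\mu$ with Hessian $Q_\mu$.

We need a mean-square stability property of Cauchy's functional equation, of the kind studied in [13].

**Lemma 1.** Let $8\mid M$, let $y\in\mathbb R^M$ satisfy $\sum ny_n=0$, and put $\Delta(m,n)=y_m+y_n-y_{m+n}$. With an absolute constant $K_0$,
$$|y|^2\le\frac{K_0}{M}\sum_{m+n\le M}\Delta(m,n)^2 .$$

*Proof.* Put $\Sigma_m=\sum_{n\le M-m}\Delta(m,n)^2$ and $\Sigma=\sum_m\Sigma_m$. Choose $m\in(M/8,M/4]$ with $\Sigma_m\le8\Sigma/M$. Subtract a multiple of $(n)_n$ from $y$ so that $y_m=0$. This preserves $\Delta$ and does not decrease $|y|$. For $n\le3M/4$,
$$my_n=\sum_{l\le m}\Delta(n,l)-\sum_{l\le n}\Delta(m,l).$$
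Hence $y_n^2\le128(\Sigma_n+\Sigma_m)/M$, and these terms sum to $O(\Sigma/M)$. For $n>3M/4$, average $y_n^2\le3\big(y_l^2+y_{n-l}^2+\Delta(l,n-l)^2\big)$ over $M/4<l\le M/2$, and sum over $n$. ∎

### B. Basic Procedure

With short lines, a microgrid is a weakly damped LC network. Its stable oscillations are expected at local minima of the averaged co-content. This is the averaged-potential principle of Kuramitsu and Takase [12].

We first build a population for which such a minimum exists. Next, we realize it as a free oscillation of an LC network with equal capacitors. Finally, we prove that the oscillation persists in the closed loop and attracts nearby solutions. This last step needs a direct proof, because the integrators add modes that first-order averaging leaves undamped.

## III. Modeling

### A. DGU and Load Model

As in [1], a DGU with filter current $I_t$, bus voltage $V$, and outgoing network current $I_N$ obeys
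$$L_t\dot I_t=-R_tI_t-V+V_t,\qquad C_t\dot V=I_t-I_L(V)-I_N .$$
The controller of [1], with gains $r_1,k_I>0$, is
$$V_t=(R_t-r_1)I_t+V^*+r_1I_L(V^*)+k_Ir_1\!\int(V^*-V)\,dt+k_IL_t(V^*-V). \tag{3}$$
The two-tier load has parameters $Y,P>0$, $\bar I\ge0$, and $0<V_b<V^*$:
$$I_L(V)=\begin{cases}YV+\bar I+P/V,&V\ge V_b,\\ I_L(V_b)\,V/V_b,&V<V_b.\end{cases} \tag{4}$$
We have fixed the admittance of the lower tier by continuity. The load (4) satisfies the following standing assumption.

**Assumption 1.** The function $I_L$ is globally Lipschitz, and $C^1$ except at finitely many corners. It is $C^2$ near $V^*$, with $I_L''(V^*)\ne0$.

### B. Lines and Closed Loop

A *microgrid* is a finite graph with a DGU at each node and a line with $R_e,L_e>0$ on each edge. Let $B$ be its incidence matrix. At the unique equilibrium, all voltages equal their references, which determines the line currents and $I_N^*$. Let $\tilde I_e$ be the line current errors. At each node, put
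$$v=V-V^*,\qquad f(v)=I_L(V^*+v)-I_L(V^*),$$
$$z=k_I\!\int(V^*-V)\,dt-I_N^*,\qquad a=I_t-I_L(V^*)-I_N^*-z .$$
Componentwise, the closed loop is
$$\begin{aligned}C_t\dot v&=a+z-f(v)-B\tilde I,& L_t\dot a&=-r_1a-v,\\ L_e\dot{\tilde I}_e&=-R_e\tilde I_e+(B^{\mathsf T}v)_e,& \dot z&=-k_Iv .\end{aligned} \tag{5}$$

## IV. Problem Formulation

We first record the sufficient condition of [1], [2], in a form that allows equality.

**Proposition 1.** If $vf(v)\ge0$ for all $v$ at every DGU, the origin of (5) is globally asymptotically stable. If $f'(0)\ge0$ at every DGU, it is locally exponentially stable.

*Proof.* The Hamiltonian
$$E=\tfrac12\sum_{\rm DGUs}\big(C_tv^2+L_ta^2+z^2/k_I\big)+\tfrac12\sum_eL_e\tilde I_e^2$$
satisfies $\dot E=-\sum(vf(v)+r_1a^2)-\sum R_e\tilde I_e^2$. A solution with $\dot E\equiv0$ has $a=0$ and $\tilde I=0$, hence $v=0$ and $z=0$. LaSalle's principle [14] gives the first claim. The same argument for the linearization gives the second. ∎

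Our main result is a converse. For a line ratio $\rho>0$, set
$$g(v)=f(v)+\rho C_tv .$$
The added term accounts for the line losses during a fast oscillation.

**Proposition 2.** Consider a DGU with controller (3) that satisfies Assumption 1, and let $\rho>0$. Suppose that $g'(0)>0$, and that
$$g(v_1)>0,\qquad g'(v_1)>0 \tag{6}$$
at some $v_1<0$ that is not a corner. Then, for any $\alpha<v_1$ and $\beta>0$, some microgrid of copies of this DGU, with $R_e/L_e=\rho$ on every line, has a nonconstant periodic solution with all voltage errors in $(\alpha,\beta)$. If $f'(0)>0$, the microgrid can be chosen so that this solution is orbitally exponentially stable.

The proof occupies Section V. The exact load limit follows from it.

**Proposition 3.** Consider any collection of DGUs with controller (3) and loads (4). All microgrids built from copies of its members are globally asymptotically stable if and only if every member satisfies
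$$P\le YV_bV^*. \tag{7}$$
If a DGU satisfies $YV_bV^*<P<Y(V^*)^2$, every microgrid of its copies has a locally exponentially stable equilibrium. Nevertheless, for every $\beta>0$ and every $\rho>0$ with $(Y+\rho C_t)V_bV^*<P$, one such microgrid with line ratio $\rho$ has an orbitally exponentially stable nonconstant periodic solution. All its voltages lie in $(V_b-\beta,V^*+\beta)$.

*Proof.* For $V\ge V_b$, we have $f(v)=\big(Y-P/(VV^*)\big)v$. Below $V_b$, the function $f$ is increasing. Thus (7) implies $vf(v)\ge0$, and Proposition 1 applies.

If (7) fails, choose $\rho>0$ with
$$P/(V^*)^2<Y+\rho C_t<P/(V_bV^*).$$
Then $g'(0)>0$, and (6) holds for every $v_1$ slightly below $V_b-V^*$. Proposition 2 gives a periodic solution. If $P<Y(V^*)^2$, the left inequality is automatic and $f'(0)>0$. The remaining claims then follow from Propositions 1 and 2. ∎

**Remark 1.** Let a load satisfy Assumption 1, $I_L(0)=0\le I_L(V^*)$, and $I_L'(V^*)>0$. If it draws more current at some voltage in $(0,V^*)$ than at $V^*$, then (6) holds for small $\rho$. Such a load therefore sustains an attracting oscillation in some microgrid.

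Proposition 2 reduces to three problems: (P1) finding a population at a minimum of the averaged co-content; (P2) realizing it with positive line inductances; (P3) proving persistence and stability in (5).

## V. Design of an Oscillating Microgrid

Assume the hypotheses of Proposition 2. Away from corners, $|g'(v)-g'(0)|\le K|v|$ for some constant $K$. Every $u\in\mathcal B$ has $\langle|u|\rangle\le2\beta$. After decreasing $\beta$, we may therefore assume that $g$ is $C^2$ with $g'>0$ on $[-\beta,\beta]$, and that
$$\langle g'(u)\rangle>0\quad\text{for all }u\in\mathcal B\text{ and all }M. \tag{8}$$
Since $g(v_1)>g(0)=0$, there is a non-corner $v_3\in(v_1,0)$ with $g'(v_3)<0$.

### A. Voltage Waveforms

**Proposition 4.** For some $M$, there is a population $\mu$ such that $p_n(\mu)=0$ for all $n\le M$, and $Q_\mu$ is positive semidefinite with kernel $\mathbb R\partial$.

*Proof.* We combine four kinds of waveforms. A pulse supplies power at low harmonics. Three-tone signals lock the phases. Ripples stabilize the amplitudes and supply power at high harmonics. Small sinusoids absorb the surplus.

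Throughout, $8\mid M$ and constants do not depend on $M$. By (2), it suffices to prove positive definiteness on the hyperplane $\sum ny_n=0$.

*Step 1: The pulse.* Let $\chi=v_1$ for $|\theta|<\tau$, and $\chi=v_2=-v_1\tau/(\pi-\tau)$ on the rest of the circle. Take $\tau/\pi$ irrational and so small that $v_2<\beta$ and $g(v_2)<g(v_1)$. Then $\chi$ has zero mean, and $g(\chi)=\text{const}-\kappa\chi$ with $\kappa>0$. Its cosine coefficients satisfy $0<|\chi_n|\le K/n$.

Let $u$ be the convolution of $\chi$ with a Jackson kernel of degree at most $M$. This normalized square of a Fejér kernel is nonnegative, has Fourier coefficients in $[0,1]$, and has first absolute moment $O(1/M)$ [15]. Hence $u\in\mathcal B$, $u_n/\chi_n\in[0,1]$, and $\langle|u-\chi|\rangle\le K/M$. It follows that
$$p_n(u)\le-\tfrac\kappa2u_n\chi_n+K|u_n|/M\le-\tfrac\kappa4u_n^2+K'/M^2 .$$
As $g'>0$ near $v_1$ and $v_2$, the set where $g'(u)<0$ has measure $O(1/M)$. Splitting the sum at $n=\delta M$ and using the Cauchy–Schwarz inequality gives
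$$\langle g'(u)(Hu)^2\rangle\ge-\frac KM\Big(\sum|u_nH_n|\Big)^2\ge-2K\delta\sum u_n^2|H_n|^2-\frac{K'}{\delta M^2}|H|^2 .$$
Fix $\delta$ with $2K\delta\le\kappa/8$, and let $\mu_1$ give mass $M^2$ to $u$. With $\Lambda_n=\kappa M^2u_n^2/8$,
$$p_n(\mu_1)\le K_1-\Lambda_n,\qquad Q_{\mu_1}(H)\ge\sum(\Lambda_n-K_1)|H_n|^2. \tag{9}$$
For each fixed $n$, we have $u_n\to\chi_n\ne0$, so $\Lambda_n/M\to\infty$.

*Step 2: Three-tone signals.* For $m+n\le M$, let $u=\epsilon w$, where
$$w=\cos m\theta+\cos n\theta+\cos(m+n)\theta,\qquad \epsilon g''(0)<0 .$$
Write $w=\sum\hat w_le^{\mathrm il\theta}$ and $y_{-l}=-y_l$. The linear part of $g$ cancels in $Q_u$. Taylor expansion and symmetrization give
$$Q_u(\mathrm iy)=-\frac{\epsilon^3g''(0)}6\sum_{i+j+l=0}\hat w_i\hat w_j\hat w_l\,(y_i+y_j+y_l)^2+o(\epsilon^3)\,(y_m^2+y_n^2+y_{m+n}^2),$$
uniformly in $m$ and $n$. All $\hat w_l$ are nonnegative, so the sum is at least $\Delta(m,n)^2/8$.

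Each harmonic occurs in at most $3M$ of these signals. Fix $\epsilon$ small enough for Lemma 1 to absorb the total remainder. Give every signal mass $K/M$, with $K$ large. The resulting population satisfies, on the hyperplane,
$$p_n(\mu_2)\le K_2,\qquad Q_{\mu_2}(H)\ge(K_1+2)|y|^2-K_2|x|^2. \tag{10}$$

*Step 3: Ripples.* A ripple is a function
$$U(\theta,\phi)=b(\theta)+\sum_{l=0}^d\xi_l\cos(\phi-l\theta)$$
with values in $(\alpha,\beta)$, where $b$ is a nonzero even trigonometric polynomial with zero mean. With means taken over the two-torus, define for $h\in\mathbb C^{d+1}$
$$p_l^\infty=\xi_l\langle g(U)\cos(\phi-l\theta)\rangle,$$
$$Q^\infty(h)=\Big\langle g'(U)\Big(\sum\xi_l\operatorname{Re}\big(h_le^{\mathrm i(\phi-l\theta)}\big)\Big)^2\Big\rangle-\sum p_l^\infty|h_l|^2 .$$
Integration by parts in $\phi$, as in (2), shows that $\mathrm i\mathbf 1$ lies in the kernel of $Q^\infty$.

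Put $u^{(n)}(\theta)=U(\theta,n\theta)$ and $h^{(n)}=(H_n,\dots,H_{n-d})$. The curves $\phi=n\theta$ equidistribute, and the integrands above are bounded and almost everywhere continuous. Therefore $p_{n-l}(u^{(n)})\to p_l^\infty$. Moreover, for every $\eta>0$ and all large $n$,
$$Q_{u^{(n)}}(H)\ge Q^\infty(h^{(n)})-\eta|h^{(n)}|^2-K_\eta\sum_{m\le\deg b}|H_m|^2. \tag{11}$$
Here Young's inequality bounds the cross terms between low and high harmonics. We use three ripples.

(i) Consider the continuous function $\Gamma(s,R)=R^2\langle g'(s+R\cos\phi)\cos2\phi\rangle$. It is positive for some $s,R$ with $[s-R,s+R]\subset(\alpha,0)$. Indeed, every smooth $\psi$ satisfies
$$\langle\psi(s+R\cos\phi)\cos2\phi\rangle=\psi''(s)R^2/8+o(R^2).$$
If $\Gamma$ were never positive, the mollifications of $g'$ would thus be concave on compact subintervals of $(\alpha,0)$. This is impossible, since $g'$ is positive at $v_1$ and near $0$, but negative at $v_3$.

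Let $F$ be a Fejér mean, of degree $D$, of the indicator of a short symmetric interval. Set
$$U=s_0+F(\theta)\big(s-s_0+R\cos(\phi-D\theta)\big),$$
where $s_0\in(0,\beta)$ makes the mean zero. This is a ripple with $d=2D$. Integration by parts in $\phi$ gives $Q^\infty(\mathbf 1)=\langle\Gamma(s_0+F(s-s_0),FR)\rangle$, which is positive for a fixed large $D$. Since $\mathrm i\mathbf 1$ is in the kernel,
$$Q^\infty(h)\ge\tfrac12Q^\infty(\mathbf 1)(\operatorname{Re}h_0)^2-K\sum_{l\ge1}|h_l-h_{l-1}|^2 .$$

For the other two ripples, consider the Toeplitz matrix $T_{jl}=\langle g'(b)\cos(j-l)\theta\rangle$, $0\le j,l\le d$. Let $c$ be a real eigenvector for its least eigenvalue $\lambda$, and take $\xi=\epsilon c$. As $\epsilon\to0$,
$$\epsilon^{-2}p_l^\infty\to\tfrac12\lambda c_l^2,\qquad \epsilon^{-2}Q^\infty(h)\to\tfrac12(ch)^*(T-\lambda)(ch)\ge0, \tag{12}$$
where $ch$ is the entrywise product.

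(ii) Take $d=1$ and $b=\delta\cos\theta$, with $|\delta|$ small and $\delta g''(0)<0$. Then $T_{01}<0$ and $c=(1,1)$. The limiting form in (12) is $\frac12|T_{01}||h_0-h_1|^2$.

(iii) Let $b$ attain the value $v_3$; a pulse from Step 1 of fixed large degree does so. Then $g'(b)<0$ on an interval. By density of trigonometric polynomials, $\lambda<0$ for some $d$. For the least such $d$, we have $c_0\ne0$. All limiting powers in (12) are nonpositive, and the one with $l=0$ is negative.

For each of the three ripples, place equal masses on the $u^{(n)}$ with $n_0<n\le M$. Put $|\nabla H|^2=\sum_{n\ge2}|H_n-H_{n-1}|^2$. Given $\eta\in(0,1)$, choose first $\epsilon$ small and then $n_0$ large. Summing (11) and scaling the masses yields populations with
$$\begin{aligned}Q_{\mu_3}&\ge|x|^2-K_3|\nabla H|^2-\mathcal R,&p_n(\mu_3)&\le K_3,\\ Q_{\mu_4}&\ge|\nabla H|^2-\mathcal R,&p_n(\mu_4)&\le K_3,\\ Q_{\mu_5}&\ge-\mathcal R,&p_n(\mu_5)&\le-1,\end{aligned} \tag{13}$$
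where
$$\mathcal R=\eta|H|^2+K_\eta M\sum_{n\le n_0}|H_n|^2 .$$
The power bounds hold for $n_0<n\le M$. For $n\le n_0$, all three powers are at most $K_\eta M$. The constant $K_3$ does not depend on $\eta$.

*Step 4: Assembly.* Set
$$t_3=K_1+K_2+2,\qquad t_4=t_3K_3,\qquad t_5=K_1+K_2+(t_3+t_4)K_3+1,$$
and $\eta=1/(t_3+t_4+t_5)$. This fixes $n_0$. Let $\mu=\mu_1+\mu_2+t_3\mu_3+t_4\mu_4+t_5\mu_5$.

For large $M$, the numbers $\Lambda_1,\dots,\Lambda_{n_0}$ dominate all terms of order $M$. Hence (9), (10), and (13) give $p_n(\mu)<0$ for every $n$, and $Q_\mu(H)\ge|H|^2$ on the hyperplane.

Finally, $u=\epsilon\cos n\theta$ has $p_n(u)=\epsilon^2g'(0)/2+o(\epsilon^2)$ and $Q_u=o(\epsilon^2)$. Add these sinusoids with masses of order $\epsilon^{-2}$, chosen to make every $p_n$ zero. For small $\epsilon$, definiteness is preserved. ∎

### B. Realization by Inductive Lines

Let $\bar\mu$ be the average of a population $\mu$ over all shifts of $\theta$, normalized to mass one.

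**Proposition 5.** There is a sequence of finite families $(u_i)$, all in one compact subset of $\mathcal B$, whose empirical distributions converge weakly to $\bar\mu$. Each family affinely spans $\mathcal T$ and satisfies
$$u_i''=\sum_{j\ne i}w_{ij}(u_j-u_i),\qquad w_{ij}=w_{ji}>0 .$$

*Proof.* We temporarily allow rational masses $m_i>0$. Call a family in $\mathcal B$ *realizable* if it affinely spans $\mathcal T$ and satisfies $m_iu_i''=\sum_jw_{ij}(u_j-u_i)$ with positive symmetric weights. Call it *balanced* if $\sum m_iu_i=0$ and $\sum m_iu_i\otimes u_i''$ is symmetric.

Realizable families are balanced, so their convex hulls contain $0$ in the interior. Any $J>2M$ equally spaced shifts of one waveform, with equal masses, are also balanced.

*Step 1: A first family.* We use a standard inverse eigenvalue construction (cf. [16], [17]). Let $\lambda_1\ge\dots\ge\lambda_{2M}$ list $M^2,\dots,1$ twice each, and put $\lambda_{2M+1}=0$. Let $\Pi_l$ project $\mathbb R^{2M+1}$ orthogonally onto the zero-sum vectors supported on the first $l+1$ coordinates.

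The matrix $\sum_l(\lambda_l-\lambda_{l+1})\Pi_l$ is a Laplacian with positive weights and eigenvalues $\lambda_l$. Use its two eigenvectors for $n^2$ as the coefficient vectors of $\cos n\theta$ and $\sin n\theta$. After scaling into $\mathcal B$, this gives a realizable family.

*Step 2: Attaching nodes.* Add a balanced family to a realizable one. Suppose that positive weights on all pairs involving a new node make the equations of the new nodes hold. We claim that the union is realizable if the total weight between old and new nodes is below a threshold depending only on the old family.

The residuals $F_i$ of the old equations are of the order of this total weight. Since the union is balanced, $\sum F_i=0$ and $\sum u_i\otimes F_i$ is symmetric. Let $X$ and $F$ have rows $(1,u_i)$ and $(0,F_i)$ over the old nodes. Then $X$ has full column rank, and $X^{\mathsf T}F$ is symmetric. With the pseudoinverse $X^+$, the matrix
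$$S=FX^++(FX^+)^{\mathsf T}-(X^+)^{\mathsf T}X^{\mathsf T}FX^+$$
is symmetric and satisfies $SX=F$. Adding $S_{ij}$ to the old weights removes the residuals, and keeps the weights positive if $F$ is small. This is the static rigidity of complete frameworks (cf. [18]).

*Step 3: Enlarging the convex hull.* Choose a finite set $\mathcal S\subset\mathcal B$, invariant under the shift by $2\pi/(2M+1)$, whose convex hull contains $\operatorname{supp}\bar\mu$ in its interior. By the maximum principle, $e^{t\partial^2}\mathcal S$ stays in a compact subset of $\mathcal B$, and it tends to $0$. For small $\tau>0$, the approximations
$$\mathcal S_l=\big[(1+\tau^2)(1+\tau\partial^2)\big]^l\mathcal S$$
therefore stay in $\mathcal B$ until they enter the convex hull of the first family.

We attach these sets in reverse order. Suppose that $\mathcal S_{l+1}$ lies in the convex hull $\mathcal C$ of a realizable family. For $u\in\mathcal S_l$, the point $u+\tau u''$ lies in $\mathcal C/(1+\tau^2)\subset\operatorname{int}\mathcal C$. For small $\delta>0$, we can thus write
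$$u+\tau u''-\tau\delta\sum_{\tilde u\in\mathcal S_l}(\tilde u-u)=\sum_i\gamma_iu_i,\qquad\gamma_i>0,\quad\sum_i\gamma_i=1 .$$
Give $u$ mass $m$, weights $m\delta$ to the other new nodes, and weights $m\gamma_i/\tau$ to the old ones. For small $m$, Step 2 applies. Induction yields a realizable family whose hull $\mathcal C$ contains $\operatorname{supp}\bar\mu$ in its interior. We fix this family.

*Step 4: Adding rings.* For each atom of $\mu$, take its $J$ equally spaced shifts. Give each a common rational mass $m$ that tends to the mass of the atom as $J\to\infty$. Join consecutive shifts with weight $m(J/2\pi)^2$, and add $J^{-3}$ to the weight of every pair of new nodes.

The residual $F$ at a new node $u$ is $O(J^{-2})$. Hence $u+cJ^2F\in\operatorname{int}\mathcal C$ for a small fixed $c>0$. As in Step 3, positive weights to the old nodes with sum $1/(cJ^2)$ remove this residual. The total weight between old and new nodes is $O(1/J)$, so Step 2 applies for large $J$. The rings carry a fraction of the mass that tends to one.

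Finally, scale masses and weights so that all masses are integers. Replace node $i$ by $m_i$ copies of mass one. Use weights $w_{ij}/(m_im_j)$ between copies of different nodes, and any positive weights between copies of the same node. ∎

We now combine the two constructions. Let $A$ be an $N\times N$ Laplacian with all weights positive, whose eigenvalues are squares of rationals. Let $\mathcal F$ be the space of solutions of
$$h''+Ah=0,\qquad\mathbf 1^{\mathsf T}h=0 .$$
They have a common period $2\pi\bar n$ with $\bar n\in\mathbb N$, over which means are now taken. Let $\mathcal E\subset\mathcal F$ consist of the $2\pi$-periodic solutions. For $v^0\in\mathcal E$, define on $\mathcal F\times\mathbb R$
$$\mathcal Q(h,\bar v)=\sum_i\big\langle f'(v_i^0)(h_i+\bar v)^2+\rho C_th_i^2\big\rangle. \tag{14}$$

**Proposition 6.** There are such a matrix $A$ and a nonzero $v^0\in\mathcal E$, with components in $\mathcal B$, for which:

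1. $\langle g(v^0)^{\mathsf T}h\rangle=0$ for all $h\in\mathcal E$;
2. $\mathcal Q(\cdot,0)$ is positive semidefinite with kernel spanned by $\partial v^0$;
3. if $f'(0)>0$, then $\mathcal Q$ is positive semidefinite with kernel spanned by $(\partial v^0,0)$.

*Proof.* Take $\mu$ from Proposition 4. Let $\mathcal Z$ be the space of linear maps on $\mathcal T$ that commute with $\partial^2$, and put $\Phi(Z)=\int\langle G(Zu)\rangle d\bar\mu$.

Each element of $\mathcal Z$ is uniquely a multiplier $H$ plus a multiplier $\tilde H$ composed with the reflection $\theta\mapsto-\theta$. For even $u$, it maps $u(\theta+\varphi)$ to
$$(Hu)(\theta+\varphi)+(\tilde Hu)(\theta-\varphi).$$
For independent uniform angles $\theta$ and $\varphi$, the angles $\theta\pm\varphi$ are independent and uniform. Hence the identity is a critical point of $\Phi$. Its Hessian is a positive multiple of
$$Q_\mu(H)+\int\langle g'(u)\rangle\langle(\tilde Hu)^2\rangle\,d\mu .$$
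Every harmonic occurs in some atom of $\mu$, since $Q_\mu$ is definite on real $H$. By (8), the Hessian is therefore positive definite on a complement $\mathcal Z_0$ of $\mathbb R\partial$.

If $f'(0)>0$, we also give the zero waveform a large mass in $\mu$. Before normalization, this only adds a large multiple of $\bar v^2$ to the form
$$\int\big\langle f'(u)(Zu+\bar v)^2+\rho C_t(Zu)^2\big\rangle\,d\bar\mu, \tag{15}$$
which thus becomes positive definite on $\mathcal Z_0\times\mathbb R$.

Now replace $\bar\mu$ by the empirical distributions from Proposition 5. The resulting functions $\Phi_J$ converge to $\Phi$ locally in $C^2$. For large $J$, the restriction of $\Phi_J$ to $\mathrm{id}+\mathcal Z_0$ has a nondegenerate local minimum $Z_J\to\mathrm{id}$. Shift invariance makes $Z_J$ a critical point on all of $\mathcal Z$. The analogue of (15) at $Z_J$ remains definite if $f'(0)>0$. Fix a large $J$, and put $v_i^0=Z_Ju_i\in\mathcal B$.

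Let $A$ be the Laplacian of this family. The vector $\mathbf 1$ and the $2M$ coefficient vectors of $(u_i)$ are independent eigenvectors. On their orthogonal complement, keep an orthonormal eigenbasis and perturb the eigenvalues to $\Omega_l^2$, with rational $\Omega_l>0$ such that
$$2\Omega_l\notin\mathbb Z,\qquad\Omega_l\pm\Omega_{l'}\notin\mathbb Z\quad(l\ne l'). \tag{16}$$
A small perturbation keeps all weights positive.

Then $\mathcal E=\{(Zu_i)_i:Z\in\mathcal Z\}$, and claim 1 follows. Integration by parts and claim 1 put $(\partial v^0,0)$ in the kernel of $\mathcal Q$ on $\mathcal E\times\mathbb R$. This proves claims 2 and 3 with $\mathcal E$ in place of $\mathcal F$.

The remaining modes are $h=\psi_l\operatorname{Re}(ce^{\mathrm i\Omega_l\theta})$, with eigenvectors $\psi_l$. By (16), they are $\mathcal Q$-orthogonal to $\mathcal E\times\mathbb R$ and, for different $l$, to each other. Each contributes $\frac12|c|^2\sum_i\psi_{l,i}^2\langle g'(v_i^0)\rangle$, which is positive for $c\ne0$ by (8). ∎

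### C. Closed-Loop Oscillation

*Proof of Proposition 2.* Take $A$ and $v^0$ from Proposition 6, with edge weights $w_e$. For a large $\omega_0$, choose the lines
$$L_e=1/(C_t\omega_0^2w_e),\qquad R_e=\rho L_e .$$
Put $W=B\operatorname{diag}(\sqrt{w_e})$, so that $WW^{\mathsf T}=A$, and put $q_e=\tilde I_e\sqrt{L_e/C_t}$. The voltage and line equations in (5) become
$$\dot v=-\omega_0Wq+(a+z-f(v))/C_t,\qquad\dot q=\omega_0W^{\mathsf T}v-\rho q. \tag{17}$$

*Step 1: Existence.* Let $\theta=\omega t$, $\epsilon=1/(C_t\omega)$, and $\omega_0^2=\omega^2(1+\epsilon\nu)$, where $\nu$ is an unknown detuning. We seek $v$ in the space $L_0^2$ of square-integrable, $2\pi$-periodic functions of $\theta$ with zero mean.

Such a $v$ determines periodic $a$, $q$, and $z$ through their linear equations, once we set $\langle z\rangle=\langle f(v)\rangle$. In particular, $q=(\omega_0/\omega)(\partial+\epsilon\rho C_t)^{-1}W^{\mathsf T}v$. The voltage equation becomes
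$$\mathcal Dv+\epsilon\mathcal N=0,\qquad\mathcal D=\partial+A\partial^{-1},$$
$$\mathcal N=f(v)-\langle f(v)\rangle+\nu A\partial^{-1}v-\rho C_tA\partial^{-2}v+O(\epsilon)v .$$
The last term is a linear operator on $L_0^2$ of norm $O(\epsilon)$, continuous in $\nu\in[-1,1]$.

The operator $\mathcal D$ is skew-adjoint with kernel $\mathcal E$. Its inverse maps $\mathcal E^\perp$ boundedly into $H^1$. Let $\Pi$ be the orthogonal projection onto $\mathcal E$. Write $v=v^0+h+\tilde v$, with $h\in\mathcal E$, $h\perp\partial v^0$, and $\tilde v\in\mathcal E^\perp$. Since $A=-\partial^2$ on $\mathcal E$, claim 1 of Proposition 6 gives
$$\Pi\mathcal N=\mathcal M(h,\nu)+o(\|h\|+|\nu|)+O(\|\tilde v\|+\epsilon),$$
where $\mathcal M(h,\nu)=\Pi(g'(v^0)h)-\nu\,\partial v^0$. By claim 2, $\mathcal M$ is an isomorphism onto $\mathcal E$. Consider the continuous compact map
$$(h,\nu,\tilde v)\mapsto\big((h,\nu)-\mathcal M^{-1}\Pi\mathcal N,\ -\epsilon\mathcal D^{-1}(1-\Pi)\mathcal N\big).$$
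For a suitable $K$, every small $\delta$, and all sufficiently small $\epsilon$, it preserves the set $\{\|h\|+|\nu|\le\delta,\ \|\tilde v\|\le K\epsilon\}$. Schauder's theorem gives a fixed point, and hence a periodic solution $\gamma$ of (5).

Letting $\delta\to0$ slowly as $\omega\to\infty$, we obtain $v_\gamma\to v^0$ uniformly. By (17), $v_\gamma'\to\partial v^0$ and $q_\gamma'\to W^{\mathsf T}v^0$ uniformly as well. For large $\omega$, the solution is nonconstant and satisfies the voltage bounds.

*Step 2: Dissipation of deviations.* Assume now that $f'(0)>0$. Let $(v,q,a,z)$ denote the difference between a nearby solution and $\gamma$. It obeys (5), with $f(v)$ replaced by $S(t)v$. Here $S$ is a bounded diagonal matrix of secant slopes.

Let $\bar v$ and $\bar z$ be the averages over the nodes. Write
$$z=\bar z\mathbf 1+C_t\omega_0W\zeta,\qquad\zeta\in\operatorname{ran}W^{\mathsf T},$$
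and put $X=(v,q,a,\zeta,\bar z)$. On a $\theta$-interval of length $2\pi\bar n$ starting at $\theta_0$, the function $X$ differs by $O(1/\omega)|X(\theta_0)|$ from the solution of
$$v'=-W(q-\zeta),\qquad q'=W^{\mathsf T}v,\qquad a'=0,\quad\zeta'=0,\quad\bar z'=0 \tag{18}$$
with the same initial value. The solutions of (18) have
$$v=h+\bar v\mathbf 1,\qquad q=q_0+W^{\mathsf T}\partial^{-1}h,$$
with $h\in\mathcal F$ and constants $\bar v,q_0$. The vector $\zeta$ is the orthogonal projection of $q_0$ onto $\operatorname{ran}W^{\mathsf T}$.

For small $\sigma>0$, the form $E_\sigma=E-\sigma NC_t\bar v\bar z$ is positive definite. Its time derivative is exactly
$$-\dot E_\sigma=v^{\mathsf T}Sv+\rho C_t|q|^2+r_1|a|^2+\sigma\big[N\bar z^2+\bar z\mathbf 1^{\mathsf T}(a-Sv)-k_INC_t\bar v^2\big]. \tag{19}$$
Evaluate the right-hand side along (18), with $S=\operatorname{diag}f'(v^0)$. Since $\langle|W^{\mathsf T}\partial^{-1}h|^2\rangle=\langle|h|^2\rangle$, its mean is
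$$\mathcal Q(h,\bar v)+\rho C_t|q_0|^2+r_1|a|^2+\sigma\big[N\bar z^2+\bar z\,\ell(h,\bar v,a)-k_INC_t\bar v^2\big]. \tag{20}$$
The functional $\ell$ is linear. It vanishes at $(\partial v^0,0,0)$, because $\langle\partial f(v^0)\rangle=0$.

By claim 3 of Proposition 6 and Young's inequality, we can fix $\sigma$, independently of $\omega$, so that (20) is positive semidefinite with a one-dimensional kernel. This kernel is spanned by the solution with $v=\partial v^0$, $q=W^{\mathsf T}v^0$, and all other components zero.

*Step 3: Attraction.* Choose the phase $\theta_0$ so that $\gamma(\theta_0)$ is nearest to the initial state in the norm $E_\sigma^{1/2}$. The initial difference is then $E_\sigma$-orthogonal to $\gamma'(\theta_0)$. As $z_\gamma'=-k_Iv_\gamma/\omega$, the linear functional expressing this condition converges, uniformly in $\theta_0$, to
$$X\mapsto C_t\big[v^{\mathsf T}\partial v^0+(q-\zeta)^{\mathsf T}W^{\mathsf T}v^0\big].$$
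On the kernel solution, it equals the positive constant $C_t(|\partial v^0|^2+|W^{\mathsf T}v^0|^2)$. By compactness, (20) is therefore at least $2c|X(\theta_0)|^2$ for all such initial differences and all large $\omega$, with $c>0$ fixed.

The components of $v^0$ meet corners only finitely often. Thus $S$ is as close as we wish to $\operatorname{diag}f'(v^0)$ in $L^1$, provided that $\omega$ is large and the initial state is then taken close enough to the orbit. Fix such an $\omega$. Integrating (19) over the time $T=2\pi\bar n/\omega$ gives
$$E_\sigma(t_0+T)\le E_\sigma(t_0)-cT|X(\theta_0)|^2\le(1-c')E_\sigma(t_0)$$
for some $c'\in(0,1)$. The distance to the orbit therefore contracts by a fixed factor over each time $T$. Since (5) is Lipschitz, this proves orbital exponential stability. ∎

**Remark 2.** The time-$T$ map sends a small closed neighborhood of the attracting orbit into its interior. This property survives small parameter changes. An open set of nonconvergent initial states thus remains when the lines, DGUs, and references are perturbed slightly.

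## VI. Example

We evaluate the limits for DGU 4 in the simulation of [1]. It has $Y=0.1$ S, $\bar I=1$ A, $V^*=49.7$ V, $V_b=35$ V, $L_t=1.8$ mH, $C_t=2.2$ mF, $r_1=1\,\Omega$, and $k_I=500$ in SI units.

| Limit on $P$ | Value |
|---|---|
| Reference-independent bound $0.49YV_0^2$ of [1] | 122.5 W |
| Exact global limit (7) | 173.95 W |
| Small-signal limit $Y(V^*)^2$ | about 247.0 W |

The cable used in [1] has $12.73$ mΩ/km and $0.9337$ mH/km, so $(Y+\rho C_t)V_bV^*\approx226.1$ W. Take $P=240$ W. By Proposition 3, some microgrid made of this DGU and this cable has an attracting oscillation, although all such microgrids have a locally exponentially stable equilibrium.

Strong coupling is essential in this example. Suppose that the reciprocal line lengths sum to at most $5/\text{km}$ at each bus, as they do in the five-bus topology of [1]. The modal admittances of the linear part of (5) are
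$$\mathrm i\omega C_t+\frac{k_I}{\mathrm i\omega}+\frac1{r_1+\mathrm i\omega L_t}+\frac\lambda{\rho+\mathrm i\omega},\qquad0\le\lambda\le10\,750\ \mathrm H^{-1}.$$
Their real parts exceed $0.047$ S for $0<\omega\le2500$ rad/s. Their imaginary parts are at least $0.5$ S for larger $\omega$. They therefore stay away from the disc with diameter $[-0.33,0.04]$ S. Since $f(v)/v\in[-0.04,0.33]$ S, the circle criterion [14] gives global asymptotic stability. Testing this DGU alone, or five copies of it in that topology, cannot reveal the failure.

## VII. Conclusion

For continuous two-tier ZIP loads, $P\le YV_bV^*$ is the exact condition under which the controller of [1] globally stabilizes all microgrids with RL lines. No other Lyapunov function or choice of gains can enlarge it. Strictly between this limit and the small-signal limit, identical and locally stable units can sustain an attracting oscillation.

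The result concerns the averaged model. Our construction uses complete graphs and bounds neither the number of DGUs nor the oscillation frequency. A guarantee beyond (7) must therefore restrict the networks, or change the controller or the model. The exact limit for sparse microgrids, or for microgrids of a given size, remains open.
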